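# Reward Biased Maximum Likelihood Estimation under Constraints without Mixing: Sample-Path Regret for Systems with Bounded Recovery Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study control under $m$ average cost constraints in feasible systems with recovery time at most $D$. These include finite MDPs of diameter at most $D/4$, with any number of states, and partially observed MDPs with uniformly positive transitions. For a known system, the largest reward or cost regret along the path can be kept to $O(m^{1/4}\sqrt{DT})$ in expectation, and this is optimal for $T\ge m^{3/2}D$. For an unknown system from a known class, Reward Biased Maximum Likelihood Estimation (RBMLE), restricted to a confidence set and paired with a new controller, achieves $O\big(\sqrt{DT(\sqrt m+\Gamma)}\big)$. Here $\Gamma$ is a statistical complexity of the class. For finite classes and large $T$, this is minimax optimal up to a logarithmic factor. No mixing, strict feasibility or optimal stationary policy is assumed. The algorithm knows $D$ and $T$, and is not claimed to be computationally efficient.

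## 1 Introduction

Let $x(t)\in X$ and $u(t)\in U$ be the observation and the action of a controlled system at time $t$, with $X$ and $U$ finite. Known functions $r,c_1,\dots,c_m:X\times U\to[0,1]$, $m\ge1$, specify a reward and $m$ costs. The goal is to solve, over all history-dependent policies,

$$
\max_\pi\ \liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E_\pi\, r(x(t),u(t))\quad\text{s.t.}\quad\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E_\pi\, c_i(x(t),u(t))\le c^{ub}_i\quad\forall i.\tag{1}
$$

Singh (2021) applies the RBMLE rule of Kumar and Becker (1982) to (1) with unknown Markov dynamics. The logarithmic bounds there are relative to a finite set of stationary policies. They depend on gaps and on the worst hitting time over all stationary policies.

Without constraints, a bound on the diameter suffices for learning (Jaksch et al., 2010). With constraints, the diameter says nothing about the mixing of good policies. Take two states, with reward and cost $(1,1)$ for staying in the first, $(0,0)$ for staying in the second, and $(0,1)$ for moving. With budget $1/2$, the diameter is $1$, yet no stationary policy is optimal. Optimal behavior must share time between regions, and a large system may have very many of them.

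We determine the cost of doing so. Let $\mathcal R(T)$ be the largest reward or cost regret incurred up to time $T$. Let $D$ bound the recovery time (Definition 1), which is at most four times the diameter in an MDP.

1. For a known feasible system, some policy has $\mathbb E\mathcal R(T)\le40(m+1)^{1/4}\sqrt{DT}$ (Corollary 5). The number of states does not appear, and there is no logarithmic factor.
2. For an unknown feasible system from a known class, $\mathcal R(T)=O\big(\sqrt{DT(\sqrt m+\Gamma)}\big)$ with high probability (Theorem 7). The price of the constraints is thus added to that of learning. Corollary 8 treats finite classes, communicating MDPs, and partially observed MDPs with positive transitions.
3. Both terms are necessary for finite classes and large $T$, up to a logarithm in the second (Theorem 9).

**Earlier work.** Ross and Varadarajan (1989) and Mannor and Tsitsiklis (2005) study sample-path constraints and empirical frequencies in a fixed finite MDP. Singh, Gupta and Shroff (2020) obtain $\tilde O(T^{2/3})$ regrets for unichain MDPs. For weakly communicating tabular MDPs, Chen, Jain and Luo (2022) and Yu, Bae and Lee (2026) obtain $\tilde O(\sqrt T)$. Their bounds scale with the number of states and the bias spans of an optimal stationary policy, which must exist. Provodin et al. (2024) bound the Bayesian regret in communicating MDPs under strict feasibility. Zaccaria et al. (2026) treat constraints under partial observation with discounting. We know of no earlier $\sqrt T$ bound for (1) that is free of both the number of states and the mixing properties of an optimal policy, even for a known system.

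The main new step is Lemma 3, which averages a value function over a smooth density on the accumulated regrets. It was suggested by walks that preserve a prescribed density, in sampling (Bouchard-Côté et al., 2018) and in discrepancy theory (Liu, Sah and Sawhney, 2022; Smirnov and Vershynin, 2026). The density is the classical minimizer of Fisher information on an interval (Bickel, 1981). Accumulated cost is also used as a state variable by Yu, Bae and Lee (2026). Our treatment of changes in the estimate resembles the fixed-share mixture of Herbster and Warmuth (1998).

## 2 System Model

A history is a finite sequence $h=(x(1),u(1),\dots,x(t))$, and $x(h)$ denotes its last entry. A *model* $\theta$ assigns a law $\theta(\cdot|h,u)$ for the next observation to every history and action. The true model is $p$, and $h(t)$ is the history at time $t$. Policies may randomize privately. We write $\|\cdot\|$ for the maximum norm, $|\cdot|_2$ for the Euclidean norm, and $a\vee b=\max\{a,b\}$.

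Two examples will be used.

- In an *MDP*, $\theta(\cdot|h,u)$ depends only on $(x(h),u)$. Its diameter is the maximum, over $x$ and $y$, of the least expected time in which a policy reaches $y$ from $x$.
- A *positive POMDP* has a hidden state in a finite set $S$, with $s(1)\sim\nu$, $x(t)\sim O(s(t),\cdot)$ and $s(t+1)\sim P(s(t),u(t),\cdot)$. All entries of $\nu$ and $P$ are at least $p_{\min}>0$, while $O$ is arbitrary. A symbol that no state can emit is treated as uninformative.

For a trajectory started from a given history, let $n(x,u;t)$ count the occurrences of $(x,u)$ in its first $t$ steps.

**Definition 1 (Recovery Time).** A model has recovery time at most $D\ge1$ if the following holds. For all histories $h,h'$ and every policy $\pi'$, there are a policy $\pi$ and a coupling of the trajectory of $\pi$ from $h$ with that of $\pi'$ from $h'$, such that

$$
\mathbb E\big[e^{\Delta/D}\,\big|\,\text{trajectory of }\pi'\big]\le2,\qquad\Delta:=\sup_t\sum_{x,u}|n(x,u;t)-n'(x,u;t)|.
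$$

In words, whatever can be done after one history can be imitated after any other, up to about $D$ steps. The condition is related to the value stability of Ryabko and Hutter (2008). It does not require the controlled process to mix.

**Lemma 1.** An MDP with diameter at most $D_0\ge1$ has recovery time at most $4D_0$. A positive POMDP has recovery time at most $4/p_{\min}^2$.

**Definition 2 (Achievable Frequencies).** $\mathcal M(\theta)$ is the compact set of all limit points, as $N\to\infty$, of the distributions $\mathbb E\,n(\cdot,\cdot;N)/N$ on $X\times U$. The policy and the starting history may depend on $N$. We set

$$
r^\star(\theta):=\max\{\mu(r):\mu\in\mathcal M(\theta),\ \mu(c_i)\le c_i^{ub}\ \forall i\},
$$

and call $\theta$ *feasible* if this set is nonempty.

By passing to a subsequence, we see that no policy that is feasible for (1) earns more than $r^\star(p)$. Corollary 5 will show that this value is attained.

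Along a trajectory, define the squared Hellinger distances

$$
H_t^2(\theta,\theta'):=\sum_{y\in X}\Big(\sqrt{\theta(y|h(t),u(t))}-\sqrt{\theta'(y|h(t),u(t))}\Big)^2\le2.
$$

The next notion is a block form of the eluder dimension of Russo and Van Roy (2013).

**Definition 3 (Dimension).** $\dim(\Theta,\gamma)$ is the largest $K$ for which there exist $\theta_0,\dots,\theta_K\in\Theta$, a trajectory of length $T$, and consecutive intervals $\mathcal E_1,\dots,\mathcal E_K\subseteq[1,T]$ starting at time $1$, such that

$$
\sum_{t<\min\mathcal E_k}H_t^2(\theta_k,\theta_0)\le\gamma<\sum_{t\in\mathcal E_k}H_t^2(\theta_k,\theta_0),\qquad k=1,\dots,K.
$$

**Assumption 1.** The agent knows $T$, $D$, and a finite set $\Theta\ni p$ of feasible models, each with recovery time at most $D$.

Infinite classes are reduced to finite ones in Section 8.

**Learning Regrets.** Following Singh, Gupta and Shroff (2020), the reward and cost regrets are the random variables

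$$
\mathcal R_r(t):=t\,r^\star(p)-\sum_{s\le t}r(x(s),u(s)),\qquad\mathcal R_{c,i}(t):=\sum_{s\le t}c_i(x(s),u(s))-t\,c_i^{ub}.
$$

We bound $\mathcal R(T):=\max_{0\le t\le T}\max\{\mathcal R_r(t),\mathcal R_{c,1}(t),\dots,\mathcal R_{c,m}(t)\}$. Under this criterion, a surplus on one sample path cannot offset a violation on another.

## 3 The RBMLE-Based Learning Algorithm

Fix $\delta\in(0,1/3]$ and set

$$
\beta:=2\log(T|\Theta|/\delta),\qquad\Gamma:=(d+1)\beta,\qquad\sigma:=\sqrt{m+1},\qquad\lambda:=\min\Big\{\frac1D,\sqrt{\frac{\sigma+\Gamma}{DT}}\Big\},
$$

where $d$ is any known upper bound on $\dim(\Theta,2\beta)$. Choose a bias $\alpha\ge\sqrt{\beta T}$.

**(i) The estimate.** Let $L_t(\theta):=\sum_{s<t}\log\theta(x(s+1)|h(s),u(s))$. Time is divided into episodes $\mathcal E_k$ with starting times $\tau_k$, where $\tau_1=1$. At time $\tau_k$ the agent computes

$$
\mathcal C_k:=\Big\{\theta\in\Theta:L_{\tau_k}(\theta)\ge\max_{\theta'\in\Theta}L_{\tau_k}(\theta')-\beta\Big\},\qquad\theta_k\in\arg\max_{\theta\in\mathcal C_k}\big\{\alpha\,r^\star(\theta)+L_{\tau_k}(\theta)\big\}.\tag{2}
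$$

It sets $\theta(t):=\theta_k$ for $t\in\mathcal E_k$. The episode ends with the first $t$ at which

$$
\max_{\theta\in\mathcal C_k}\sum_{s=\tau_k}^tH_s^2(\theta_k,\theta)>8\beta.\tag{3}
$$

Restricting RBMLE to a confidence set is due to Mete, Singh and Kumar (2022). The limit $\alpha\to\infty$ is the optimistic MLE of Liu, Chung, Szepesvári and Jin (2022). We make no claim about unrestricted RBMLE.

**(ii) The controller.** Let $f:=(r,c_1,\dots,c_m)$ and $q:=m+1$. For each $\theta$, fix a maximizer $\mu_\theta$ in Definition 2 and put $v_\theta:=f-\mu_\theta(f)$. Then $v_\theta:X\times U\to\mathbb R^q$ satisfies

$$
\|v_\theta\|\le1,\qquad|v_\theta|_2\le\sigma,\qquad\mu_\theta(v_\theta)=0\ \text{ with }\ \mu_\theta\in\mathcal M(\theta).\tag{4}
$$

For $z\in\mathbb R^q$ and $M\in\mathbb R$, define $F_0(\theta,h,z,M):=e^{\lambda(M\vee\|z\|)}$, and recursively

$$
G_t(z,M):=\frac1{|\Theta|}\sum_{\theta\in\Theta}\sup_hF_t(\theta,h,z,M),\qquad\Psi_t:=F_t+G_t/T,
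$$

$$
F_{t+1}(\theta,h,z,M):=\min_{u\in U}\sum_y\theta(y|h,u)\,\Psi_t\big(\theta,\,(h,u,y),\,z+v_\theta(x(h),u),\,M\vee\|z\|\big).\tag{5}
$$

Let $R:=\pi\sigma/\lambda$ and $M(1):=R$. Let $z(1)$ minimize $G_T(\cdot,R)$ over the cube $[-R,R]^q$. At time $t$, the agent plays an action attaining the minimum in $F_{T+1-t}(\theta(t),h(t),z(t),M(t))$, and updates

$$
z(t+1)=z(t)+v_{\theta(t)}(x(t),u(t)),\qquad M(t+1)=M(t)\vee\|z(t)\|.
$$

Ties are broken by a fixed rule.

**Intuitive Description.** The estimate supplies an optimistic target for the average reward and costs. The vector $z(t)$ accumulates the deviations from this target, and the controller minimizes an exponential penalty on the largest deviation. The term $G_t/T$ insures it against a change of estimate.

To see why the deviations stay small, spread $z$ smoothly over a cube of side $2R$. One step shifts this distribution by about $\sigma/R$ in total variation. Since the steps have mean zero, the shift matters mainly through the dependence of the value on the current history, and that dependence is worth at most $D$ steps. The total loss is about $R+\sigma DT/R$.

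## 4 Preliminary Results

Lemmas 2 and 3 and Theorem 4 concern the controller alone. They hold for any finite set $\Theta$ of models with recovery time at most $D$, any $q$, any functions satisfying (4), and any $\lambda\in(0,1/D]$.

Call a positive function *regular* if its logarithm is $\lambda$-Lipschitz in the maximum norm. Positive combinations, finite minima and finite-valued suprema of regular functions are regular.

**Lemma 2.** The functions $F_t$ and $G_t$ are finite and regular in $(z,M)$. For all $h,h'$,

$$
F_t(\theta,h,z,M)\le(1+\lambda D)\,F_t(\theta,h',z,M).\tag{6}
$$

*Proof.* The map $(z,M)\mapsto(z+v,M\vee\|z\|)$ is nonexpansive, and $v$ takes finitely many values. The first claim follows by induction.

By dynamic programming,

$$
F_t(\theta,h,z,M)=\min_\pi\mathbb E\Big[e^{\lambda(M_t\vee\|z_t\|)}+\frac1T\sum_{s=1}^tG_{t-s}(z_s,M_s)\Big].
$$

Here the model $\theta$ is started from $h$, $z_s=z+\sum_{x,u}n(x,u;s)v_\theta(x,u)$, and $M_s=M\vee\max_{0\le j<s}\|z_j\|$.

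Let $\pi'$ be optimal from $h'$, and use the coupling of Definition 1. The two paths $(z_s,M_s)$ stay within distance $\Delta$. Hence the bracket for $\pi$ is at most $e^{\lambda\Delta}$ times the bracket for $\pi'$. By Jensen's inequality, the conditional mean of $e^{\lambda\Delta}$ given the trajectory of $\pi'$ is at most $2^{\lambda D}\le1+\lambda D$. ∎

**Lemma 3.** $\ G_T(z(1),R)\le\exp(\lambda R+25\lambda^2DT+7)$.

*Proof.* Consider the probability density

$$
\rho(z):=\prod_{i=1}^q\frac1R\cos^2\Big(\frac{\pi z_i}{2R}\Big)\ \text{ on }[-R,R]^q,\qquad\rho:=0\ \text{ elsewhere}.
$$

Lemma 10 shows that for every regular $w$, every value $v$ of $v_\theta$ and every $s\in[0,1]$,

$$
\int|\rho(z-sv)-\rho(z)|\,w(z)\,dz\le3e\lambda s\int\rho w.\tag{7}
$$

Fix $\theta$. Write $F_t(h,z):=F_t(\theta,h,z,R)$ and $w_t(z):=\sup_hF_t(h,z)$. By (6),

$$
0\le w_t-F_t(h,\cdot)\le\lambda Dw_t,\qquad w_t\le2F_t(h,\cdot).\tag{8}
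$$

Take horizons $N\to\infty$, policies and starting histories whose expected frequencies tend to $\mu_\theta$. Pick one of the $N$ steps uniformly at random. Let $h,u,h^+$ be the history, the action and the next history at that step, and put $v=v_\theta(x(h),u)$. Denote the expectation by $\mathbb E_N$. Then $\mathbb E_Nv\to0$.

Along a subsequence, the limits

$$
a_t(\theta):=\lim_N\mathbb E_N\int\rho(z)F_t(h,z)\,dz,\qquad0\le t\le T,
$$

all exist. They do not change if $h$ is replaced by $h^+$, because the difference telescopes to $O(1/N)$. By (8), $\int\rho w_t\le2a_t(\theta)$. Put $A_t:=\max_\theta a_t(\theta)$, so that $\int\rho\,G_t(\cdot,R)\le2A_t$.

On the support of $\rho$ we have $R\vee\|z\|=R$. Using the action $u$ in (5), and the regularity of $G_t$, we obtain

$$
a_{t+1}(\theta)\le a_t(\theta)+\limsup_N\mathbb E_N\int\big(\rho(z-v)-\rho(z)\big)F_t(h^+,z)\,dz+\frac{2e}TA_t.\tag{9}
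$$

Split $F_t(h^+,\cdot)$ into $w_t$ and $F_t(h^+,\cdot)-w_t$. By (7) and (8), the second part contributes at most $3e\lambda^2D\int\rho w_t$ to the integral.

The function $w_t$ is locally Lipschitz, so the first part contributes

$$
\int_0^1\!\!\int\rho(z-sv)\langle\nabla w_t(z),v\rangle\,dz\,ds=\Big\langle\int\rho\nabla w_t,\,v\Big\rangle+\int_0^1\!\!\int\big(\rho(z-sv)-\rho(z)\big)\langle\nabla w_t(z),v\rangle\,dz\,ds.
$$

The first term on the right is linear in $v$ with a nonrandom coefficient, so its mean tends to zero. Since $|\langle\nabla w_t,v\rangle|\le\lambda w_t$ almost everywhere, (7) bounds the second by $\frac32e\lambda^2\int\rho w_t$.

The middle term of (9) is therefore at most $9e\lambda^2Da_t(\theta)$, and

$$
A_{t+1}\le(1+25\lambda^2D+6/T)A_t.
$$

Since $A_0=e^{\lambda R}$ and $G_T(z(1),R)\le\int\rho\,G_T(\cdot,R)\le2A_T$, the lemma follows. ∎

The next result reduces constrained control to prediction. It makes no assumption on $p$.

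**Theorem 4 (Tracking).** Run the controller on any model $p$, from any starting history. Let each $\theta(t)\in\Theta$ be any function of $h(t)$, and let $k$ be the number of changes in $\theta(1),\dots,\theta(T)$. For each $\delta\in(0,1)$, with probability at least $1-\delta$,

$$
\max_{t\le T}\Big\|\sum_{s\le t}v_{\theta(s)}(x(s),u(s))\Big\|\le25\lambda DT+\frac1\lambda\Big(2\pi\sigma+7+\log\frac{|\Theta|}{\delta^2}+k\log(T|\Theta|)+6\sum_{t=1}^TH_t^2(\theta(t),p)\Big).
$$

*Proof.* Set $\theta(T+1)=\theta(T)$, and let $k(t)$ count the changes up to time $t$. Define

$$
Y_t:=\exp\Big(-3\sum_{s<t}H_s^2(\theta(s),p)\Big)\Big[(T|\Theta|)^{-k(t)}F_{T+1-t}(\theta(t),h(t),z(t),M(t))\Big]^{1/2}.
$$

For every $\theta'$ we have $F_{T-t}(\theta',\cdot)/(T|\Theta|)\le G_{T-t}/T$. So, whether or not the estimate changes, the square bracket at time $t+1$ is at most

$$
(T|\Theta|)^{-k(t)}\,\Psi_{T-t}(\theta(t),h(t+1),z(t+1),M(t+1)).
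$$

Given $h(t)$, this is a function of $x(t+1)$. By (6), its values are within a factor $2$ of each other. By (5), its mean under $\theta(t)$ equals the square bracket at time $t$. Lemma 11 now shows that $Y_t$ is a supermartingale under $p$.

Hence $Y_{T+1}\le Y_1/\delta$ with probability at least $1-\delta$. We have $Y_1^2\le|\Theta|\,G_T(z(1),R)$, and the value of $F_0$ at time $T+1$ is at least $\exp(\lambda\max_{t\le T+1}\|z(t)\|)$. Take logarithms and apply Lemma 3. The sum to be bounded equals $z(t+1)-z(1)$, and $\|z(1)\|\le R=\pi\sigma/\lambda$. ∎

**Corollary 5 (Known Model).** Let $p$ have recovery time at most $D$, and let $\mu\in\mathcal M(p)$. Let $f:X\times U\to[0,1]^q$ satisfy $|f-\mu(f)|_2\le\sigma$ with $\sigma\ge1$. For every $T$ and every starting history, some policy satisfies

$$
\mathbb E\max_{t\le T}\Big\|\sum_{s\le t}f(x(s),u(s))-t\mu(f)\Big\|\le40\sqrt{\sigma DT}.
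$$

In particular, if $p$ is feasible, some policy has $\mathbb E\mathcal R(T)\le40(m+1)^{1/4}\sqrt{DT}$.

*Proof.* Take $\Theta=\{p\}$ and $\lambda=0.8\sqrt{\sigma/(DT)}$. If $\lambda>1/D$, the claimed bound exceeds $T$ and is trivial. Otherwise, integrating the tail bound of Theorem 4 gives

$$
25\lambda DT+(2\pi\sigma+9)/\lambda\le25\lambda DT+16\sigma/\lambda=40\sqrt{\sigma DT}.\qquad∎
$$

Running these policies over horizons $1,2,4,\dots$ attains $r^\star(p)$ in (1). One may also take $f$ to be the vector of indicators of all pairs, for which $\sigma=\sqrt2$. Every achievable frequency can then be followed with

$$
\mathbb E\max_{t\le T}\max_{x,u}|n(x,u;t)-t\mu(x,u)|\le48\sqrt{DT},
$$

whatever the sizes of $X$ and $U$.

We also need the standard concentration bound for likelihoods.

**Lemma 6.** With probability at least $1-\delta$, for all $\theta\in\Theta$ and all $t$,

$$
L_t(\theta)-L_t(p)+\sum_{s<t}H_s^2(\theta,p)\le\beta.\tag{10}
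$$

*Proof.* At step $s$, the square root of the likelihood ratio has conditional mean $1-H_s^2/2\le e^{-H_s^2/2}$. So the exponential of half the left side of (10) is a nonnegative supermartingale starting at $1$. Apply Ville's maximal inequality and a union bound over $\Theta$. ∎

## 5 Regret Analysis

**Theorem 7.** Under Assumption 1, the algorithm of Section 3 satisfies, with probability at least $1-2\delta$,

$$
\mathcal R(T)\le81\sqrt{DT\big(\sqrt{m+1}+\Gamma\big)}.
$$

*Proof.* If $T<D(\sigma+\Gamma)$, the bound exceeds $T$. We may therefore assume $\lambda=\sqrt{(\sigma+\Gamma)/(DT)}$. We work on the events of Theorem 4 and Lemma 6. By (10), $p\in\mathcal C_k$ for every $k$, and

$$
\sum_{s<\tau_k}H_s^2(\theta,p)\le2\beta\qquad\text{for all }\theta\in\mathcal C_k.\tag{11}
$$

*(i) Number of episodes.* Suppose episode $k$ is ended by (3), with maximizer $\theta$. By the triangle inequality, one of $\theta_k,\theta$ has total squared distance to $p$ greater than $2\beta$ within $\mathcal E_k$. That model also satisfies (11). By Definition 3, at most $d$ episodes end in this way. So the estimate changes at most $d$ times.

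*(ii) Prediction error.* Since $p\in\mathcal C_k$, rule (3) gives $\sum_{t\in\mathcal E_k}H_t^2(\theta_k,p)\le8\beta+2\le9\beta$. The total over all episodes is at most $9\Gamma$.

*(iii) Deviation from the targets.* Both $\log(|\Theta|/\delta^2)$ and $\log(T|\Theta|)$ are at most $\beta$. The bound of Theorem 4 is therefore at most

$$
25\lambda DT+(14\sigma+55\Gamma)/\lambda\le80\sqrt{DT(\sigma+\Gamma)}.
$$

*(iv) Quality of the targets.* Every target satisfies $\mu_{\theta_k}(c_i)\le c_i^{ub}$, so (iii) bounds all cost regrets. Comparing $\theta_k$ with $p$ in (2), and using (10), gives $r^\star(\theta_k)\ge r^\star(p)-\beta/\alpha$. The reward regret thus exceeds the bound in (iii) by at most $T\beta/\alpha\le\sqrt{\beta T}$. ∎

**Corollary 8.** Let $p$ be feasible and $T\ge3$. In each case below, an algorithm that knows $T$ and the stated class achieves

$$
\mathbb E\mathcal R(T)\le C\sqrt{DT(\sqrt m+\Gamma')},
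$$

where $C$ is an absolute constant.

1. The model $p$ is one of $N$ given models with recovery time at most $D$. Here $\Gamma'=N\log(NT)$.
2. The model $p$ is an MDP with diameter at most $D_0\ge1$. Here $D=4D_0$ and $\Gamma'=|X|^3|U|^2\log^2(|X|T)$.
3. The model $p$ is a positive POMDP with given $|S|$ and $p_{\min}$, and unknown $\nu,P,O$. Here $D=4/p_{\min}^2$ and $\Gamma'=C'(\log T)^{\kappa+2}$, where $\kappa=|S|^2|U|+|S||X|+|S|+|X|$. The constant $C'$ depends only on $|S|,|U|,|X|$ and $p_{\min}$.

Case 3 needs no rank or observability condition. The next result shows that case 1 is sharp, even within MDPs.

**Theorem 9.** Let $m,N\ge2$ and $D_0\ge5$ be integers.

1. If $T\ge m^{3/2}D_0$, there is a strictly feasible MDP with $m$ constraints and diameter at most $D_0$ in which every policy, even one that knows the MDP, has
$$\mathbb E\mathcal R(T)\ge m^{1/4}\sqrt{D_0T}/70.$$
2. If $T\ge ND_0$, there are $N$ feasible MDPs with diameter at most $D_0$ such that every algorithm has, on one of them,
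$$\mathbb E\mathcal R(T)\ge\sqrt{ND_0T}/140.$$

Thus, for $T\ge D_0\max\{m^{3/2},N\}$, the minimax value of $\mathbb E\mathcal R(T)$ for the worst class of at most $N$ such MDPs is of order $\sqrt{D_0T(\sqrt m+N)}$, up to a factor $\log(NT)$ multiplying $N$. Part 1 concerns the expected maximum of the regrets. It gives no lower bound on their separate expectations.

## 6 Computational Issues

For MDPs, $F_t$ depends on the history only through $x(h)$. Then (5) is a finite-horizon dynamic program with $m+2$ continuous coordinates, and a direct discretization is exponential in $m$. The estimate (2) may also require enumerating $\Theta$. Our guarantees are therefore statistical.

The algorithm of Yu, Bae and Lee (2026) runs in polynomial time for one strictly feasible constraint. It also covers weakly communicating MDPs of infinite diameter, which Lemma 1 does not. We leave open whether Corollary 5 can be attained in time polynomial in $|X|,|U|,m$ and $T$.

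## 7 Proof of Lemma 1

*MDPs.* From $h$, follow a stationary shortest-path policy until $x(h')$ is reached, after $\tau$ steps. Then follow $\pi'$ as if the history were $h'$. This continuation is a trajectory of $\pi'$, it is independent of $\tau$, and $\Delta\le2\tau$.

The expected remaining travel time is always at most $D_0$. Successive conditioning gives

$$
\mathbb E\tau^j\le j!\sum_{0\le t_1\le\dots\le t_j}\mathbb P(t_j<\tau)\le j!\,D_0^j.
$$

Hence $\mathbb Ee^{\tau/(2D_0)}\le2$.

*POMDPs.* Let $b,b'$ be the laws of the hidden state given $h,h'$, and write $bP_u:=\sum_sb(s)P(s,u,\cdot)$. By positivity,

$$
P(s,u,\cdot)=p_{\min}\,bP_u+(1-p_{\min})\tilde P(s,u,\cdot)
$$

for some stochastic kernel $\tilde P$.

The agent privately simulates $\pi'$ from $b'$. At each simulated transition it tosses a coin with heads probability $p_{\min}$, and uses $\tilde P$ on tails. At the first head, at simulated step $\tau$, it applies the current action to the real system, whose next hidden state has law $bP_u$. From then on it passes the real observations to $\pi'$ and plays the actions of $\pi'$.

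The trajectory seen by $\pi'$ has the correct law. The real trajectory consists of one pair followed by steps $\tau+1,\tau+2,\dots$ of that trajectory. Hence $\Delta\le2\tau$.

Condition on the whole trajectory of $\pi'$, including its hidden states, and on $\tau\ge j$. If step $j$ is the transition $(s,u,s')$, the probability that $\tau=j$ is

$$
p_{\min}(bP_u)(s')/P(s,u,s')\ge p_{\min}^2.
$$

So $\tau$ is conditionally dominated by a geometric variable with mean $p_{\min}^{-2}$. The moment bound above applies to that variable with $D_0=p_{\min}^{-2}$. ∎

## 8 Proof of Corollary 8

Take $\delta=1/T$ and discard all infeasible models.

**Case 1.** In Definition 3, the models $\theta_0,\dots,\theta_K$ are distinct. So $d=N-1$ is admissible, and Theorem 7 applies.

**Infinite classes.** Partition the class into finitely many cells, such that two models in a cell give $T$-step laws within total variation $\delta$ under every policy. From each cell, select a model whose $r^\star$ is within $1/T$ of the supremum over the cell. Run the algorithm on the set $\Theta$ of selected models.

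Apply Theorem 7 to the representative of the cell containing $p$. Passing back to $p$ adds at most $\delta$ to the failure probability and $1$ to the regret. No continuity of $r^\star$ is needed.

**Case 2.** Cubes of side $\delta/(|X|T)$ in the transition probabilities are valid cells. Hence $\log|\Theta|=O(|X|^2|U|\log(|X|T))$.

For MDPs, $H_t^2$ depends only on $(x(t),u(t))$. Each interval in Definition 3 must therefore visit some pair more often than all earlier intervals together. This gives $\dim(\Theta,\gamma)\le|X||U|\log_2(T+1)$.

**Case 3.** Let $o(x):=\max_sO(s,x)$ and $\bar O(s,x):=O(s,x)/o(x)$, with $\bar O(\cdot,x):=1$ if $o(x)=0$. Encode a model by $\omega=(\nu,P,\bar O,\sqrt o)\in[0,1]^\kappa$.

The matrices $P,O$ and the law of $s(1)$ given $x(1)$ are Lipschitz in $\omega$. Coupling the hidden chains step by step shows that cubes of side proportional to $\delta/T$ are valid cells. So $\log|\Theta|=O(\log T)$. It remains to show that $\dim(\Theta,\gamma)=O((\log T)^{\kappa+1})$ for $\gamma\ge4$.

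*Step 1: analyticity.* Analyticity of positive filters is classical (see Han and Marcus, 2006). We prove the uniform bound that we need. Define

$$
a_1:=\nu,\qquad a_{t+1}(s'):=\sum_sa_t(s)\bar O(s,x(t))P(s,u(t),s').
$$

Then

$$
\sqrt{\theta(y|h(t),u(t))}=\sqrt{o(y)}\,\bigg(\frac{\sum_sa_{t+1}(s)\bar O(s,y)}{\sum_sa_{t+1}(s)}\bigg)^{1/2}.\tag{12}
$$

Write $\eta=p_{\min}$ and $\epsilon=\eta^3/20$. Fix a model $\omega^\circ$, and let $b_t\ge\eta$ be its vector $a_t$ normalized to sum to one. We claim that for all complex $\omega$ with $\|\omega-\omega^\circ\|\le\epsilon$,

$$
a_t(s)=\zeta_t\,b_t(s)(1+e_t(s)),\qquad\zeta_t\ne0,\quad|e_t(s)|\le1/4.
$$

This holds for $t=1$. Assume it for $t$, and put $Z(s'):=\sum_sb_t(s)\bar O^\circ(s,x(t))P^\circ(s,u(t),s')\ge\eta^2$. Each product $\bar OP$ differs from its value at $\omega^\circ$ by at most $3\epsilon$. Hence

$$
a_{t+1}(s')=\zeta_tZ(s')\Big(1+\sum_sB(s|s')e_t(s)+\xi(s')\Big),\qquad|\xi(s')|\le\frac{3\eta}{16},
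$$

where $B(s|s')$ is the $s$-th summand of $Z(s')$ divided by $Z(s')$.

Let $b^+$ be the probability vector proportional to $b_t\bar O^\circ(\cdot,x(t))$, and let $\bar e:=\sum_sb^+(s)e_t(s)$. Since $B(s|s')\ge\eta b^+(s)$, the sum $\sum_sB(s|s')e_t(s)$ is within $(1-\eta)/4$ of $\eta\bar e$. Absorbing $1+\eta\bar e$ into $\zeta_{t+1}$ gives

$$
|e_{t+1}(s')|\le\frac{(1-\eta)/4+3\eta/16}{1-\eta/4}=\frac14,
$$

which proves the claim.

The fraction in (12) is therefore a number in $[\eta,1]$ times $(1+e')/(1+e'')$, with $|e'|\le5/16$ and $|e''|\le1/4$. It has positive real part. So (12) extends holomorphically to the polydisc of radius $\epsilon$ around $\omega^\circ$, and is bounded there by $2$ for every history.

*Step 2: linear features.* Cover $[0,1]^\kappa$ by cubes of side $\epsilon/2$. In each cube that contains a model, fix one such model $\omega^\circ$. Expand (12) in $(\omega-\omega^\circ)/\epsilon$ up to total degree $\ell:=2+\lceil\log_2(T|X|)\rceil$. By Cauchy's estimates, the coefficients are at most $2$ in absolute value, and the error on the cube is at most $2^{1-\ell}$. Using one block of monomials per cube, we get

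$$
\Big|\sqrt{\theta(y|h,u)}-\langle\psi(h,u,y),\phi(\theta)\rangle\Big|\le2^{1-\ell},
$$

with $\phi\in[-1,1]^Q$, $\psi\in[-2,2]^Q$ and $Q\le\lceil2/\epsilon\rceil^\kappa(\ell+1)^\kappa$.

*Step 3: counting.* Given a sequence as in Definition 3, let $g_k:=\phi(\theta_k)-\phi(\theta_0)$ and

$$
W_k:=\frac{I}{4Q}+\sum_{t\in\mathcal E_1\cup\dots\cup\mathcal E_{k-1}}\ \sum_y\psi(h(t),u(t),y)\,\psi(h(t),u(t),y)^\top.
$$

By the choice of $\ell$,

$$
g_k^\top W_kg_k\le1+(\sqrt\gamma+1)^2,\qquad g_k^\top(W_{k+1}-W_k)g_k\ge(\sqrt\gamma-1)^2.
$$

For $\gamma\ge4$, this gives $\det W_{k+1}\ge1.1\det W_k$. Bounding the determinant by the trace gives $\det W_{K+1}/\det W_1\le(1+16Q|X|T)^Q$. Hence $K\le11Q\log(1+16Q|X|T)$, as required. ∎

## 9 Proof of Theorem 9

**Part 1.** Let $b$ be the largest power of two with $2b\le m$, so that $b>m/4$. Let $g_1,\dots,g_b\in\{\pm1\}^b$ be the orthogonal columns of a Hadamard matrix, the usual source of lower bounds in vector balancing. Put $\ell=D_0-1$ and $B=\lceil\sqrt b\rceil\ell$. All budgets equal $1/2$, and all costs after the first $2b$ are zero. There are two kinds of states.

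- *Working states* $(j,\varsigma,i)$, with $j\le b$, $\varsigma=\pm1$ and $i\le B$, have reward $1$ and cost vector $\frac12(\mathbf 1+\varsigma g_j,\mathbf 1-\varsigma g_j)$. The agent may stop, which leads to idle state $1$, or continue, which increases $i$. Continuing from $i=B$ leads to $(j',\varsigma',1)$ with $(j',\varsigma')$ uniformly random.
- *Idle states* $1,\dots,\ell$ have zero reward and costs, and are traversed in order. From idle state $\ell$ the agent may move to any state.

The system starts in idle state $1$. Its diameter is at most $\ell+1=D_0$. Staying idle is strictly feasible. Always continuing is feasible, so $r^\star=1$.

Let $I$ be the number of idle steps up to time $T$. Let $a_j$ be the time spent in states $(j,+,\cdot)$ minus the time spent in states $(j,-,\cdot)$. Then $\mathcal R(T)\ge I$, and by orthogonality

$$
2\mathcal R(T)\ge\Big\|\sum_ja_jg_j\Big\|-I\ge|a|_2-I\ge\frac{|a|_1}{\sqrt b}-I.\tag{13}
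$$

Represent the successive random draws by i.i.d. signed unit vectors $\xi_1,\xi_2,\dots\in\mathbb R^b$, with partial sums $\Sigma_n$. Let $J$ be the number of random blocks begun by time $T$, and let $n:=\lfloor T/B\rfloor$. Our assumption on $T$ gives $n\ge b$.

Suppose there are $k\ge1$ uninterrupted working periods. Then $k\ell\le I$. Each period consists of an initial piece of length at most $B$ chosen by the agent, followed by random blocks of which at most one is incomplete. Therefore

$$
|a-B\Sigma_J|_1\le2kB,\qquad|T-I-JB|\le kB.
$$

It follows that $|a-B\Sigma_n|_1\le4kB+I\le9\sqrt b\,I$. With (13) and $I\le\mathcal R(T)$, this yields

$$
\mathcal R(T)\ge\frac{B\,|\Sigma_n|_1}{12\sqrt b}.
$$

The same inequality holds if $k=0$, since then $I=T$.

A coordinate $Y$ of $\Sigma_n$ has $\mathbb EY^2=n/b\ge1$ and $\mathbb EY^4\le4(n/b)^2$. By Hölder's inequality,

$$
\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}}\ge\frac12\sqrt{n/b}.
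$$

Thus $\mathbb E\mathcal R(T)\ge B\sqrt n/24\ge\sqrt{BT/2}/24$. The claim follows from $B\ge\sqrt m\,D_0/4$.

**Part 2.** This is the standard bandit argument (Auer et al., 2002), slowed down as in Jaksch et al. (2010). Let

$$
\ell=\lfloor(D_0-2)/3\rfloor\ge D_0/7,\qquad n=\lfloor T/(\ell+1)\rfloor\ge N,\qquad\epsilon=\tfrac18\sqrt{N/n}.
$$

All costs are zero. The system starts at a hub with $N$ actions. Each action leads into one of two corridors of $\ell$ states, which return to the hub. The reward is $1$ in the good corridor and $0$ elsewhere. In model $j$, action $u$ enters the good corridor with probability $\frac12+\epsilon\mathbf 1\{u=j\}$. The diameter is at most $3\ell+2\le D_0$.

Let $n_j$ count the uses of action $j$ in the first $n$ rounds, and let $\mathbb E_0$ refer to $\epsilon=0$. One such use contributes at most $4\epsilon^2$ to the KL divergence. Pinsker's inequality gives

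$$
\mathbb E_jn_j\le\mathbb E_0n_j+n\epsilon\sqrt{2\mathbb E_0n_j}.
$$

Averaging over $j$, some model has $\mathbb E_jn_j\le n(1/2+\sqrt2/8)\le0.68n$. An unfinished round has nonnegative expected regret. In that model, therefore,

$$
\mathbb E\mathcal R_r(T)\ge0.32\,n\ell\epsilon\ge0.02\sqrt{N\ell T}\ge\sqrt{ND_0T}/140.\qquad∎
$$

## 10 Auxiliary Results

**Lemma 10.** Let $\lambda\le1$, $R=\pi\sigma/\lambda$, $\|v\|\le1$ and $|v|_2\le\sigma$. Then (7) holds for every regular $w$.

*Proof.* Inside the cube, put $V:=-\log\rho$, and denote derivatives by subscripts. Mixed second derivatives vanish, and

$$
V_i=\frac\pi R\tan\frac{\pi z_i}{2R},\qquad V_{ii}=\frac{\pi^2}{2R^2}+\frac{V_i^2}2.
$$

Let $\tilde{\mathbb E}$ be expectation under the density proportional to $\rho w$. Let $g:=\nabla\log w$, so that $|g|_1\le\lambda$ almost everywhere.

For any direction $a$, the function $\rho V_a=-\partial_a\rho$ vanishes on the boundary of the cube. The functions $\rho V_i^2$ are bounded. Integration by parts therefore gives

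$$
\tilde{\mathbb E}V_a^2=\tilde{\mathbb E}V_{aa}+\tilde{\mathbb E}\big[V_a\langle g,a\rangle\big].\tag{14}
$$

Take $a$ to be the $i$-th coordinate vector, and use $V_ig_i\le V_i^2/4+g_i^2$. This gives $\tilde{\mathbb E}V_i^2\le2\pi^2/R^2+4\tilde{\mathbb E}g_i^2$. Consequently,

$$
\tilde{\mathbb E}V_{vv}\le\sum_iv_i^2\Big(\frac{3\pi^2}{2R^2}+2\tilde{\mathbb E}g_i^2\Big)\le\frac72\lambda^2.
$$

Now take $a=v$ in (14), and use $V_v\langle g,v\rangle\le(V_v^2+\lambda^2)/2$. We get $\tilde{\mathbb E}V_v^2\le8\lambda^2$, and hence $\int|\partial_v\rho|\,w\le3\lambda\int\rho w$.

Finally, $\rho$ is continuously differentiable on $\mathbb R^q$. So the left side of (7) is at most

$$
\int_0^s\!\!\int|\partial_v\rho(z)|\,w(z+s'v)\,dz\,ds'\le s\,e^\lambda\int|\partial_v\rho|\,w\le3e\lambda s\int\rho w.\qquad∎
$$

**Lemma 11.** Let $p,\theta$ be distributions on $X$, and let $H^2:=\sum_y(\sqrt{p(y)}-\sqrt{\theta(y)})^2$. Let $\Psi:X\to(0,\infty)$ satisfy $\max\Psi\le2\min\Psi$. Then

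$$
\mathbb E_p\sqrt\Psi\le e^{3H^2}\sqrt{\mathbb E_\theta\Psi}.
$$

*Proof.* Normalize so that $\mathbb E_\theta\Psi=1$. Put $\varphi:=\sqrt\Psi-1\le1$ and $\chi:=\sqrt p-\sqrt\theta$. Then $\mathbb E_\theta\varphi=-\frac12\mathbb E_\theta\varphi^2$, and so

$$
\mathbb E_p\varphi=\sum_y\Big(-\tfrac12\theta\varphi^2+2\sqrt\theta\,\chi\varphi+\chi^2\varphi\Big)\le\sum_y(2\chi^2+\chi^2)=3H^2.
$$

The claim follows from $1+3H^2\le e^{3H^2}$. ∎
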